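\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

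\begin{document}

\title{Control sets of linear control systems on the homogeneous spaces of the
Heisenberg groups -- The singular and non-singular cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Duman and Kizil computed the control sets of the singular one-input linear
control systems on a planar homogeneous space of the three-dimensional Heisenberg group.
We treat singular and non-singular systems, with any number of inputs, on
$L\backslash\HB_n$, where $\HB_n$ is the Heisenberg group of dimension $2n+1$ and $L$ is
any closed subgroup not containing the center. As in their work, the Lie algebra rank
condition is assumed and the control range is a compact convex neighborhood of zero.

We prove that exactly one of three things happens. There is a control set lying between
the graphs of two locally Lipschitz functions, or there is a cylindrical control set, or
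there is a one-parameter family of control sets with empty interior whose closures lift to
translates of one convex set. In each case every other control set lies in the closure of
one of these. An algebraic test tells the cases apart and decides controllability. For
one-input systems on the plane we determine all control sets, with boundaries in closed
form, which settles the non-singular case.
\end{abstract}

\section{Introduction}

Linear control systems (LCSs) were carried from Euclidean space to matrix groups by Markus
\cite{Markus} and to general Lie groups by Ayala and Tirao \cite{AT}. Homogeneous spaces
entered the subject with Jouan's equivalence theorem \cite{Jouan}: a transitive
control-affine system whose vector fields are complete and generate a finite-dimensional
Lie algebra is an LCS on a group or on a homogeneous space. With bounded inputs such a
system is often not controllable. One then asks for its control sets, that is, for the
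maximal sets in which it is approximately controllable.

Much of what is known concerns groups. Under the Lie algebra rank condition (LARC), a
unique control set with nonempty interior exists on a nilpotent group if the drift has a
compact set of singularities \cite{DR}, and there is a related result for solvable groups
\cite{DS1}. The recent paper \cite{DS2} studies the structure of such control sets when
they exist, and asks for existence criteria. Dath and Jouan \cite{DJ} investigated
controllability on the Heisenberg groups $\HB_n$ with unbounded inputs, and the control
sets of singular one-input systems on $\HB_1$ are the subject of \cite{DDR}. As for
homogeneous spaces, the LCSs on those of $\HB_1$ were listed in \cite{DKD}, where the
cylinder $\R\times\mathbb T$ is analyzed. The work closest to ours is that of Da Silva,
Duman and Kizil \cite{DDK}. On the plane $(\R\mathbf e_1\times\{0\})\backslash\HB_1$ they
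consider the one-input system
\begin{equation}\label{planar}
\Sigma_{1,0}:\qquad \dot s=\beta s+b\omega,\qquad
\dot t=(\lambda+\beta)t+\tfrac12\alpha s^2+\gamma s+\omega(c+as),
\end{equation}
and compute its control sets in the singular case $\beta(\lambda+\beta)=0$. They leave the
non-singular case aside.

In this paper we remove the restrictions on the drift, on the number of inputs and on the
dimension. We allow every closed subgroup $L\subset\HB_n$, connected or not, that does not
contain the center; the remaining quotients are abelian groups. We keep the LARC and a
compact convex control range with $0$ in its interior. The system lifts to
\[
\dot x=Ax+B\omega,\qquad \dot t=\mu t+f(x,\omega),
\]
with $f$ of degree at most two. Let $K$ be the control set with nonempty interior of the
first equation. In these coordinates our main result is the following trichotomy.
\begin{enumerate}
\item If $\mu\ne0$, there is a control set over $K$ bounded by the graphs of two locally
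Lipschitz functions, given by variational formulas (Theorem \ref{thm:graphs}).
\item If $\mu=0$ and the system is not \emph{degenerate}, the cylinder $K\times\R$ is a
control set (Theorem \ref{thm:cylinder}).
\item A degenerate system can be brought to the form $\dot x=Ax+B\omega$,
$\dot y=|Cx|^2$, where $y$ is a well-defined function on $L\backslash\HB_n$. It has, for
each $y_0\in\R$, a control set with closure $Y\times\{y_0\}$, where $Y$ is a convex set
that we describe (Theorem \ref{thm:degenerate}).
\end{enumerate}
Every other control set lies in the closure of one of these. Degeneracy is an algebraic
condition that does not involve the control range. We thus obtain necessary and sufficient
conditions for controllability and for the existence of a control set with nonempty
interior (Corollary \ref{cor}).

We do not enumerate the additional control sets in general. There are none if $\mu\le0$
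and $A$ has no eigenvalue with positive real part. For \eqref{planar} we find all of them,
and we compute the two boundary functions in closed form (Theorem \ref{thm:plane}). This
completes the classification begun in \cite{DDK}. Theorem \ref{thm:degenerate} also
corrects a statement in \cite{DR,DDR}: some control sets described there as points are
lines (Example \ref{ex:lines}).

Several ingredients come from earlier work. Proving controllability of one fiber, and
excluding it by a monotone function, are the methods of \cite{DDK,DDR}. Our monotone
function is produced by Willems' construction of a storage function, and the test for it
is a form of the Kalman--Yakubovich--Popov lemma \cite{Willems}. Lemma \ref{lem:cheap} is
in the spirit of null controllability with vanishing energy \cite{PZ}. The planar formulas
use most rapid approach paths \cite{SS,RC}. What replaces the case-by-case construction of
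trajectories is that the first equation is linear, so that its trajectories can be
rescaled and averaged.

Section \ref{sec:pre} collects the definitions, derives the lifted system and recalls what
we need about its linear part. Section \ref{sec:main} treats the case $\mu\ne0$, then the
case $\mu=0$ with its two subcases, and finally the system $\Sigma_{1,0}$.

\section{Preliminaries}\label{sec:pre}

\subsection{Control-affine systems}

Fix a compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. Consider a system
\[
\dot p=f_0(p)+\sum_{j=1}^m\omega_jf_j(p),\qquad \omega(\tau)\in\Omega,
\]
on a manifold $M$ of positive dimension, with solutions defined for all times $\tau$. As
in \cite{CK}, controls are measurable. The piecewise constant controls of \cite{DDK} give
the same closures of orbits. We write $\OC^+(p)$ for the set of points reachable from $p$
and $\OC^-(p)$ for the set of points from which $p$ is reachable. The system is
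\emph{controllable} if $\OC^+(p)=M$ for all $p$.

The LARC requires the Lie algebra generated by $f_0,\dots,f_m$ to span every tangent
space. By Krener's theorem \cite[Chapter 4]{Sontag}, it implies that $\OC^+(p)$ and
$\OC^-(p)$ have interior points in every neighborhood of $p$.

\begin{definition}
A \emph{control set} is a nonempty set $\CC\subset M$ that is maximal among the sets such
that (i) from each point of $\CC$ there starts a trajectory remaining in $\CC$ for all
$\tau\ge0$, and (ii) $\CC\subset\overline{\OC^+(p)}$ for each $p\in\CC$. A point $p$ is
\emph{nonwandering} if there are trajectories of durations $T_k\to\infty$ whose initial
and final points both converge to $p$.
\end{definition}

By continuous dependence on initial conditions, the relation $q\in\overline{\OC^+(p)}$ is
transitive. Hence distinct control sets are disjoint, and every nonempty set with
properties (i) and (ii) lies in a control set. Reversing time may change the control sets,
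but it does not change the nonwandering points.

\begin{lemma}\label{lem:general}
\begin{enumerate}
\item[(1)] Every point of a control set is nonwandering.
\item[(2)] Let $G$ be an open set whose points can all be steered to one another, and let
$p\in G$. Then $\overline{\OC^+(p)}\cap\OC^-(p)$ is a control set.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Stay in the control set for time $k$, by (i), and then return close to the starting
point, by (ii).

(2) Property (ii) is clear. For (i), go to $p$ and then follow a periodic trajectory
through $p$. If $q$ belongs to a larger set with property (ii), then
$q\in\overline{\OC^+(p)}$, and $\OC^+(q)$ meets $G$, so that $q\in\OC^-(p)$.
\end{proof}

\subsection{LCSs on the homogeneous spaces of $\HB_n$}

Let $(V,\sigma)$ be a real symplectic vector space of dimension $2n$. The Heisenberg group
is $\HB_n=V\times\R$ with product
\[
(v,z)*(v',z')=\bigl(v+v',\,z+z'+\tfrac12\sigma(v,v')\bigr).
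\]
Its center is $Z=\{0\}\times\R$, and its exponential map is the identity in these
coordinates. A vector field is \emph{linear} if its flow consists of automorphisms. The
linear vector fields are $\XC(v,z)=(Dv,\mu z+\eta(v))$, where $D$ and $\eta$ are linear
and $\sigma(Dv,v')+\sigma(v,Dv')=\mu\sigma(v,v')$. An LCS on $\HB_n$ has a linear drift
and left-invariant control fields, so it reads
\begin{equation}\label{group}
\dot v=Dv+\zeta\omega,\qquad
\dot z=\mu z+\eta(v)+\kappa\omega+\tfrac12\sigma(v,\zeta\omega),
\end{equation}
with linear maps $\zeta:\R^m\to V$ and $\kappa:\R^m\to\R$. It projects to
$M=L\backslash\HB_n$ exactly when the closed subgroup $L$ is invariant under the flow of
$\XC$ \cite[Proposition 4]{Jouan}. The projected system $\Sigma$ is called an LCS on $M$.

If $Z\subset L$, then $M$ is an abelian group and $\Sigma$ is a quotient of a classical
linear system. As in \cite{DDK}, we leave this case out. Let $L_0$ be the identity
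component of $L$.

\begin{proposition}\label{prop:form}
Assume $Z\not\subset L$. There are a subspace $E\subset V$ and a regular covering
$\pi:E\times\R\to M$, with deck group $\Gamma\simeq L/L_0$, such that $\Sigma$ lifts to
\begin{equation}\label{lift}
\dot x=Ax+B\omega,\qquad \dot t=\mu t+f(x,\omega).
\end{equation}
Here $f$ is a polynomial of degree at most two in $(x,\omega)$, affine in $\omega$, with
$f(0,0)=0$. Each $g\in\Gamma$ maps solutions to solutions with the same control, and
\begin{equation}\label{deck}
g(x,t)=\bigl(x+x_g,\;t+t_g+\tfrac12\sigma(x_g,x)\bigr),\qquad
Ax_g=0,\qquad \mu t_g=-f(x_g,0).
\end{equation}
\end{proposition}

\begin{proof}
The group $L_0$ is a linear subspace and a subalgebra, and $L_0\cap Z=\{0\}$. It is
therefore the graph of a linear functional on an isotropic subspace $W\subset V$. Extend
this functional to $\chi\in V^*$. The automorphism $(v,z)\mapsto(v,z-\chi(v))$ preserves
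the form of \eqref{group} and the number $\mu$, so we may assume $L_0=W\times\{0\}$.

Choose a complement $E$ of $W$. For $w\in W$ and $x\in E$,
\[
(w+x,z)=(w,0)*\bigl(x,\,z-\tfrac12\sigma(w,x)\bigr),
\]
and this identifies $L_0\backslash\HB_n$ with $E\times\R$. Split $Dx+\zeta\omega$ into
$Ax+B\omega\in E$ and $w(x,\omega)\in W$. Differentiating the projection at points with
$w=0$ gives \eqref{lift}, with
\[
f(x,\omega)=\eta(x)+\kappa\omega+\tfrac12\sigma(x,\zeta\omega)
-\tfrac12\sigma\bigl(w(x,\omega),x\bigr).
\]
The deck transformations of $L_0\backslash\HB_n\to M$ are the left multiplications by the
elements $(x_g,t_g)$ of $L\cap(E\times\R)$, and they preserve the lifted vector fields. In
particular $(x_g,t_g)=g(0,0)$ is a zero of the drift. This proves \eqref{deck}.
\end{proof}

\begin{remark}\label{rem:all}
Every system \eqref{lift} with $E\neq\{0\}$ occurs, with $\Gamma$ trivial. Take
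$V=E^*\oplus E$ with $\sigma(w+x,w'+x')=w(x')-w'(x)$, and $L=E^*\times\{0\}$. Put
$D(w+x)=(\mu-A^*)w+Q_1x+Ax$, $\zeta=Q_2+B$ and $\eta|_{E^*}=0$, where $Q_1:E\to E^*$ is
symmetric and $Q_2:\R^m\to E^*$ is linear. Then
$f=\eta(x)+\kappa\omega-(\frac12Q_1x+Q_2\omega)(x)$.
\end{remark}

\subsection{The associated linear system}

\emph{From now on we assume that $Z\not\subset L$ and that $\Sigma$ satisfies the LARC.}
Then \eqref{lift} satisfies the LARC, and
\begin{equation}\label{base}
\dot x=Ax+B\omega,\qquad\omega\in\Omega,
\end{equation}
satisfies the Kalman rank condition. Write $d=\dim E$, and decompose
$E=E^-\oplus E^0\oplus E^+$ according to the signs of the real parts of the eigenvalues of
$A$. Let $R^+$ and $R^-$ be the positive and negative orbits of $0$ for \eqref{base}.

We use the following classical result \cite[Section 3.6]{Sontag}: $R^+$ is the sum of
$E^0\oplus E^+$ and a bounded open convex neighborhood of $0$ in $E^-$, and $R^-$ is the
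sum of $E^0\oplus E^-$ and such a neighborhood in $E^+$. Put
\[
R=R^+\cap R^-,\qquad K=\overline{R^+}\cap R^-.
\]
By Lemma \ref{lem:general}, $K$ is a control set of \eqref{base}. By convexity,
$\overline R=\overline{R^+}\cap\overline{R^-}$, $\inner\overline R=R$, and
$\rho\overline R\subset R$ for $0\le\rho<1$. A trajectory with both endpoints in $R$ lies
in $R$.

Along a trajectory $\xi$ contained in $R^+$, the $E^-$-component is bounded. Variation of
constants for the other two components then gives
\begin{equation}\label{growth}
|\xi(\tau)|\le c_0\,(1+|\xi(0)|)\,(1+|\tau|)^d\qquad(\tau\le0).
\end{equation}
Here and below, $c_0$ denotes constants that depend only on the system.

Suppose now that $p=(x,t)$ and that $\pi(p)$ is nonwandering. Lifting the trajectories in
the definition, we obtain solutions $(\xi_k,t_k)$ of \eqref{lift} on $[-T_k,0]$, with
controls $\omega_k$, such that
\begin{equation}\label{return}
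T_k\to\infty,\qquad(\xi_k,t_k)(0)\to p,\qquad
(\xi_k,t_k)(-T_k)=g_kp_k,\quad g_k\in\Gamma,\quad p_k\to p.
\end{equation}

\begin{lemma}\label{lem:return}
In this situation $x\in\overline R$. For each $\rho\in(0,1)$, the trajectory $\rho\xi_k$
lies in $R$ for all large $k$.
\end{lemma}

\begin{proof}
Since $x_{g_k}\in E^0$, both endpoints of $\xi_k$ converge to $x$ modulo $E^0$. We have
$\xi_k(0)-\rme^{T_kA}\xi_k(-T_k)\in R^+$, and the $E^-$-component of the second term tends
to $0$. Hence $x\in\overline{R^+}$. In the same way,
$\xi_k(-T_k)-\rme^{-T_kA}\xi_k(0)\in R^-$ gives $x\in\overline{R^-}$. Thus $\rho x\in R$.
As $R$ is open and $R+E^0=R$, both endpoints of $\rho\xi_k$ lie in $R$ for large $k$.
\end{proof}

\section{Controllability and control sets of $\Sigma$}\label{sec:main}

The analysis is divided according to whether $\mu$ vanishes. Both cases start from a
description of the orbit of $\bo=(0,0)$ for the lifted system.

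Suppose $\mu\le0$. For $x\in R^+$, let $\TC(x)$ be the set of trajectory-control pairs
$\ba=(\xi,\omega)$ of \eqref{base} on $(-\infty,0]$ that vanish near $-\infty$ and satisfy
$\xi(0)=x$. Put
\[
J(\ba)=\int_{-\infty}^0\rme^{-\mu\tau}f(\xi(\tau),\omega(\tau))\,d\tau .
\]
Variation of constants shows that
\begin{equation}\label{fiber}
\OC^+(\bo)=\{(x,t):x\in R^+,\ t\in J(\TC(x))\}.
\end{equation}
The set $\TC(x)$ is convex and $J$ is a polynomial along each segment. Hence
\emph{$J(\TC(x))$ is an interval}.

For $\mu>0$ we make the same definitions for the time-reversed system. Explicitly,
$x\in R^-$, the pairs in $\TC(x)$ are defined on $[0,\infty)$, start at $x$ and vanish
near $+\infty$, and $J(\ba)=-\int_0^\infty\rme^{-\mu\tau}f(\xi,\omega)\,d\tau$.

\subsection{The case $\mu\ne0$}

For $x\in R^+$ if $\mu<0$, and for $x\in R^-$ if $\mu>0$, define
\[
h^-(x)=\inf J(\TC(x)),\qquad h^+(x)=\sup J(\TC(x)).
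\]
Let $U$ be the set of all $(x,t)$ with $x$ in this domain and $h^-(x)<t<h^+(x)$, and put
\[
G=U\cap(R\times\R).
\]

\begin{lemma}\label{lem:h}
Assume $\mu<0$.
\begin{enumerate}
\item[(1)] The functions $h^\pm$ are locally Lipschitz on $R^+$, and
$|h^\pm(x)|\le c_0(1+|x|)^2$.
\item[(2)] The set $U$ is open and positively invariant, and $h^-<h^+$ on $R^+$.
\item[(3)] For every $p\in G$ we have $\OC^+(p)=U$ and $\OC^-(p)=R^-\times\R$.
\end{enumerate}
For $\mu>0$ the time-reversed statements hold.
\end{lemma}

\begin{proof}
(1) For $N\ge1$, call a pair $(\xi,\omega)$ \emph{$N$-bounded} if
$|\xi(\tau)|+|\omega(\tau)|\le N(1+|\tau|)^d$. The degree of $f$ is at most two and the
weight $\rme^{-\mu\tau}$ decays exponentially as $\tau\to-\infty$. Therefore $N$-bounded
pairs satisfy
\begin{equation}\label{estimate}
|J(\ba)|\le c_0N^2,\qquad
|J((1-\varepsilon)\ba+\varepsilon\bb)-J(\ba)|\le c_0N^2\varepsilon
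\qquad(0\le\varepsilon\le1).
\end{equation}
The same holds, uniformly in $T$, for pairs defined on $[-T,0]$ when the integral is taken
over that interval. The bound on $h^\pm$ follows from \eqref{growth}.

Suppose that the closed ball of center $x_0$ and radius $2r$ lies in $R^+$. Let $x\ne x'$
be within distance $r/2$ of $x_0$, and put $\varepsilon=|x'-x|/r$. Then
$x'=(1-\varepsilon)x+\varepsilon x''$ for some $x''$ in the ball. Fix $\bb\in\TC(x'')$.
For every $\ba\in\TC(x)$ we have $(1-\varepsilon)\ba+\varepsilon\bb\in\TC(x')$. By
\eqref{growth}, $\ba$ and $\bb$ are $N$-bounded with $N$ depending only on the ball. Hence
\[
h^+(x')\ge h^+(x)-c_0N^2\varepsilon,\qquad h^-(x')\le h^-(x)+c_0N^2\varepsilon.
\]
Exchanging $x$ and $x'$ proves the Lipschitz property.

(2) By (1), $U$ is open. Since the fibers in \eqref{fiber} are intervals,
$U=\inner\OC^+(\bo)$. This set is positively invariant, because the solution maps are
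homeomorphisms. By Krener's theorem it contains a point over $R$. From a point of $R$ the
system \eqref{base} reaches all of $R^+$. So $U$ has a point over each $x\in R^+$.

(3) The inclusions $\OC^+(p)\subset U$ and $\OC^-(p)\subset R^-\times\R$ follow from
invariance. For the converse inclusions it suffices to steer an arbitrary
$p'\in R^-\times\R$ to an arbitrary $q\in U$. Steer $p'$ to $\{0\}\times\R$ and then apply
$\omega=0$. Since $\mu<0$, this shows that $\bo\in\overline{\OC^+(p')}$, and hence that
$U\subset\overline{\OC^+(p')}$. By Krener's theorem, $U\cap\OC^-(q)$ has nonempty
interior. It therefore meets $\OC^+(p')$.
\end{proof}

\begin{theorem}\label{thm:graphs}
Let $\Sigma$ satisfy the LARC, with $Z\not\subset L$ and $\mu\ne0$. Then
\[
\CC=\begin{cases}
\pi\bigl(\overline G\cap(K\times\R)\bigr),&\mu<0,\\[2pt]
\pi\bigl(\{(x,t):x\in K,\ h^-(x)<t<h^+(x)\}\bigr),&\mu>0,
\end{cases}
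\]
is a control set with interior $\pi(G)$, and $G$ is $\Gamma$-invariant. Every other
control set has empty interior and lies in $\partial\CC$.
\end{theorem}

\begin{proof}
\emph{Step 1. If $\pi(p)$ is nonwandering, then $p\in\overline G$.}

This assertion is unchanged by time reversal, so let $\mu<0$. Take solutions as in
\eqref{return} and put $\ba_k=(\xi_k,\omega_k)$. By Lemma \ref{lem:return} we can apply
\eqref{growth} to $\xi_k/2$ for large $k$. So these $\ba_k$ are $N$-bounded with $N$
independent of $k$. In particular $x_{g_k}=O(T_k^d)$. Since $\mu\neq0$, \eqref{deck} gives
$t_k(-T_k)=O(T_k^{2d})$. Thus
\[
t_k(0)=\rme^{\mu T_k}t_k(-T_k)+J(\ba_k)=J(\ba_k)+o(1).
\]

Fix $\rho\in(0,1)$. For large $k$ the trajectory $\rho\xi_k$ lies in $R$. By Lemma
\ref{lem:h} there is a point of $G$ over $\rho\xi_k(-T_k)$, and its second coordinate is
$O(T_k^{2d})$. Apply the control $\rho\omega_k$ to this point. The solution stays in $G$
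and ends at
\[
\bigl(\rho\xi_k(0),\;J(\rho\ba_k)+o(1)\bigr).
\]
By \eqref{estimate} with $\bb=0$, we have $|J(\rho\ba_k)-J(\ba_k)|\le c_0N^2(1-\rho)$.
Letting $k\to\infty$ and then $\rho\to1$ gives $p\in\overline G$.

\emph{Step 2. We have $\inner\overline G=G$, and $G$ is $\Gamma$-invariant.}

The interior of $\overline G$ lies over $\inner\overline R=R$. Over $R$, the set
$\overline G$ is given by $h^-\le t\le h^+$, since $h^\pm$ are continuous. Hence
$\inner\overline G=G$. By Lemma \ref{lem:h}(3), every point of $G$ lies on a periodic
trajectory. So $\pi(gG)=\pi(G)$ consists of nonwandering points, and Step 1 gives
$gG\subset\inner\overline G=G$ for all $g\in\Gamma$.

\emph{Step 3. Conclusion.}

Let $p\in G$. The sets $\OC^\pm(p)$ do not depend on the choice of $p\in G$, so they are
$\Gamma$-invariant. By Lemma \ref{lem:general}(2), applied to $\pi(G)$, the image of
$\overline{\OC^+(p)}\cap\OC^-(p)$ is a control set of $\Sigma$. For $\mu<0$ this
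intersection is
\[
\overline U\cap(R^-\times\R)=\overline G\cap(R^-\times\R)=\overline G\cap(K\times\R),
\]
because $R^-$ is open. For $\mu>0$ it is $(\overline{R^+}\times\R)\cap U$. These are the
sets in the statement, and both lie between $G$ and $\overline G$. By Step 2,
$\inner\CC=\pi(G)$. By Lemma \ref{lem:general}(1) and Step 1, every other control set lies
in $\pi(\overline G)\setminus\pi(G)=\partial\CC$, which has empty interior.
\end{proof}

\subsection{The case $\mu=0$}

Now the translations in $t$ commute with the solution maps and with $\Gamma$. Consider
\[
S=J(\TC(0))=\{t:(0,t)\in\OC^+(\bo)\}.
\]
This is an interval that contains $0$ and is closed under addition. By Krener's theorem,
$\OC^+(\bo)$ has an interior point over $R$. Steering this point to $\{0\}\times\R$ shows
that $S\neq\{0\}$. Hence $S$ is one of $\R$, $[0,\infty)$ and $(-\infty,0]$.

Write $f=f_1+f_2$, with $f_1$ linear and $f_2$ a quadratic form. For complex vectors put
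$\widehat f_2(x,\omega)=f_2(\re x,\re\omega)+f_2(\im x,\im\omega)$. The next proposition
adapts the classical theory of \cite{Willems} to our setting.

\begin{proposition}\label{prop:kyp}
Let $\mu=0$ and $\epsilon\in\{1,-1\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\epsilon S=[0,\infty)$.
\item[(b)] There are a polynomial $\phi$ on $E$ of degree at most two, with $\phi(0)=0$,
and a linear map $C:E\to\R^d$ such that, for all $(x,\omega)\in E\times\R^m$,
\[
\epsilon f(x,\omega)-d\phi_x(Ax+B\omega)=|Cx|^2 .
\]
\item[(c)] $f_1(x,\omega)=0$ whenever $Ax+B\omega=0$, and
$\epsilon\widehat f_2(x,\omega)\ge0$ for all complex $(x,\omega)$ such that
$Ax+B\omega=i\theta x$ for some $\theta\in\R$.
\end{enumerate}
If they hold, then $\epsilon\widehat f_2(x,\omega)=|Cx|^2$ for the complex pairs in (c).
\end{proposition}

\begin{proof}
Replacing $t$ by $\epsilon t$, we may take $\epsilon=1$.

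(a)$\Rightarrow$(b). Let $\mathcal P$ be the vector space of solutions $(\xi,\omega)$ of
$\dot\xi=A\xi+B\omega$ on $(-\infty,0]$ that vanish near $-\infty$, where $\omega$ is
bounded but need not take values in $\Omega$. By the Kalman condition, the linear map
$\ev(\xi,\omega)=\xi(0)$ is onto $E$. Write $J=\Lambda+\QC$ on $\mathcal P$, where
$\Lambda=\int f_1$ and $\QC=\int f_2$.

If $\ba\in\ker\ev$, then $\rho\ba\in\TC(0)$ for all small $\rho$ of either sign, so that
$\rho\Lambda(\ba)+\rho^2\QC(\ba)\ge0$. Hence $\Lambda=0$ and $\QC\ge0$ on $\ker\ev$. In
particular $\Lambda=\phi_1\circ\ev$ for a linear form $\phi_1$. Define
\[
\phi_2(x)=\inf\{\QC(\ba):\ev\ba=x\}.
\]
Appending to $\ba$ a fixed solution from $x$ to $0$ shows that this infimum is finite.

The map $(\ba,\bb)\mapsto(\ba+\bb,\ba-\bb)$ is a bijection from
$\ev^{-1}(x)\times\ev^{-1}(x')$ onto $\ev^{-1}(x+x')\times\ev^{-1}(x-x')$. Hence $\phi_2$
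inherits the parallelogram identity from $\QC$. If $j$ is a linear right inverse of $\ev$,
then
\[
\phi_2(x)-\QC(jx)=\inf_{\ba\in\ker\ev}\bigl(\QC(jx+\ba)-\QC(jx)\bigr)
\]
is a finite infimum of affine functions of $x$, so it is concave and continuous. A
continuous function satisfying the parallelogram identity is a quadratic form. Thus
$\phi=\phi_1+\phi_2$ has degree at most two and vanishes at $0$.

We have $\phi(x)=\inf\{J(\ba):\ev\ba=x\}$. By concatenation,
$\phi(\xi(T))\le\phi(\xi(0))+\int_0^Tf(\xi,\omega)\,d\tau$ along every solution with
constant control $\omega\in\R^m$. Letting $T\to0$ gives
\[
f(x,\omega)-d\phi_x(Ax+B\omega)\ge0\qquad\text{on }E\times\R^m.
\]
The left side is affine in $\omega$, so it does not depend on $\omega$. It is then a
nonnegative polynomial in $x$ of degree at most two that vanishes at $0$. Such a
polynomial has the form $|Cx|^2$.

(b)$\Rightarrow$(c). Write $\phi(x)=\phi_1(x)+\langle\Phi x,x\rangle$ with $\phi_1$ linear
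and $\Phi$ symmetric. Then $f_1(x,\omega)=\phi_1(Ax+B\omega)$ and, with the Hermitian
product,
\[
\widehat f_2(x,\omega)=|Cx|^2+2\re\langle\Phi x,Ax+B\omega\rangle.
\]
The last term vanishes when $Ax+B\omega=i\theta x$.

(c)$\Rightarrow$(a). Let $(\xi,\omega)\in\TC(0)$ be supported in $[-T,0]$. Since
$\xi(-T)=\xi(0)$, its Fourier coefficients on this interval satisfy
$A\widehat\xi_k+B\widehat\omega_k=i\theta_k\widehat\xi_k$, with real frequencies
$\theta_k$ and $\theta_0=0$. By Parseval's identity,
\[
J(\xi,\omega)=Tf_1(\widehat\xi_0,\widehat\omega_0)
+T\sum_{k\in\mathbb Z}\widehat f_2(\widehat\xi_k,\widehat\omega_k)\ge0.\qedhere
\]
\end{proof}

When (b) holds we use the coordinates $(x,y)$, where $y=\epsilon t-\phi(x)$. The lifted
system becomes
\begin{equation}\label{normal}
\dot x=Ax+B\omega,\qquad\dot y=|Cx|^2.
\end{equation}
In these coordinates $\Gamma$ acts by translations:
\begin{equation}\label{translation}
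g(x,y)=(x+x_g,\,y+y_g),\qquad x_g\in\ker A\cap\ker C,\qquad
y_g=\epsilon t_g-\phi(x_g).
\end{equation}
Indeed, by \eqref{deck} we have $y\circ g-y=y_g+\ell_g(x)$ with $\ell_g$ linear.
Differentiating along solutions gives $|C(x+x_g)|^2-|Cx|^2=\ell_g(Ax+B\omega)$. At
$(x,\omega)=0$ this says $Cx_g=0$. Then $\ell_g$ vanishes on the ranges of $A$ and $B$,
which span $E$.

\begin{definition}
The system $\Sigma$ is \emph{degenerate} if $\mu=0$ and condition (b) of Proposition
\ref{prop:kyp} holds for some $\epsilon$, $\phi$, $C$ such that $y_g=0$ for all
$g\in\Gamma$.
\end{definition}

This condition does not involve $\Omega$. For connected $L$ it says only that $\mu=0$ and
that (c) holds for one of the two signs.

To study \eqref{normal}, call $\int|C\xi|^2d\tau$ the \emph{cost} of a trajectory $\xi$ of
\eqref{base}. Define
\[
Y=\bigl\{\xi(0):\ \xi:\R\to\overline R\cap\ker C\text{ is a trajectory of \eqref{base}}
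\bigr\},\qquad Y_*=\bigcup_{0\le\rho<1}\rho Y .
\]
The set $Y$ is convex, contains $0$, and is invariant under translation by
$\ker A\cap\ker C$. It is closed, by weak$^*$ compactness of the set of controls. Hence
$Y=\overline{Y_*}$.

\begin{lemma}\label{lem:cheap}
For every $x\in Y_*$ there are trajectories of \eqref{base} from $x$ to $0$, and from $0$
to $x$, of arbitrarily small cost.
\end{lemma}

\begin{proof}
We prove this for every pair $(A,B)$ satisfying the Kalman condition and every linear map
$C$. By time reversal it suffices to go from $x$ to $0$. Write $x=\rho\xi(0)$, where
$\rho<1$ and $\xi$, with control $\omega$, is as in the definition of $Y$.

\emph{Step 1. The trajectory $\xi$ is bounded.} By the Kalman condition we can choose,
linearly in $x'\in E$, a solution-control pair $\bb_{x'}$ on $[0,1]$ that goes from $0$ to
$x'$, with no constraint on the control. Its supremum norm is at most $c_0|x'|$. For an
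integer $N$ and $j=0,\dots,N-1$, consider on $[j,j+1]$ the pair
\[
\rho\Bigl(1-\frac jN\Bigr)(\xi,\omega)(\tau)-\frac\rho N\,\bb_{\xi(j+1)}(\tau-j).
\]
It goes from $\rho(1-\frac jN)\xi(j)$ to $\rho(1-\frac{j+1}N)\xi(j+1)$, so these pieces
join $x$ to $0$. The control is within $O(1/N)$ of $\rho\Omega\subset\inner\Omega$, so it
is admissible for large $N$. Since $C\xi=0$, each piece costs $O(N^{-2})$. The total cost
is $O(1/N)$.

\emph{Step 2. The general case.} We use induction on $\dim E$, the case $E=\{0\}$ being
trivial. Consider the $A$-invariant subspace
\[
F_0=\{x'\in E^0:C\rme^{\tau A}x'=0\text{ for all }\tau\}.
\]
Suppose first that $F_0=\{0\}$. Then $\max_{0\le r\le1}|C\rme^{rA}x'|$ is a norm on $E^0$.
The components $\xi^\pm$ of $\xi$ are bounded because $\xi$ lies in $\overline R$. Hence
$C\xi^0=-C(\xi^-+\xi^+)$ is bounded. Also $\xi^0(\tau+r)-\rme^{rA}\xi^0(\tau)$ is bounded
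for $\tau\in\R$ and $r\in[0,1]$. It follows that $\xi^0$ is bounded, and Step 1 applies.

Suppose now that $F_0\ne\{0\}$. The real and imaginary parts of an eigenvector of
$A|_{F_0}$ span an invariant subspace $F\ne\{0\}$ on which $\rme^{\tau A}$ is bounded. For
$x'\in F$, apply Step 1 to the trajectory $2\rme^{\tau A}x'$, with $\omega=0$ and
$\rho=\frac12$. It shows that $x'$ can be steered to $0$ at arbitrarily small cost.

The system \eqref{base} and the map $C$ descend to $E/F$, and $Y_*$ is mapped into the
corresponding set of the quotient. By induction, $x$ can be steered into $F$ at
arbitrarily small cost. Concatenation finishes the proof.
\end{proof}

\subsubsection{The non-degenerate subcase}

\begin{theorem}\label{thm:cylinder}
Let $\Sigma$ satisfy the LARC, with $Z\not\subset L$ and $\mu=0$. If $\Sigma$ is not
degenerate, then $\CC=\pi(K\times\R)$ is a control set, and the points of its interior
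$\pi(R\times\R)$ can be steered to one another. Every other control set has empty interior
and lies in $\partial\CC$.
\end{theorem}

\begin{proof}
The set $S'=\{t:\pi(0,t)\in\OC^+(\pi(\bo))\}$ contains $S$ and is closed under addition.
We claim that $S'=\R$. This is clear if $S=\R$.

Otherwise Proposition \ref{prop:kyp} provides the coordinates $(x,y)$. As $\Sigma$ is not
degenerate, $y_g\ne0$ for some $g\in\Gamma$. Replacing $g$ by its inverse if necessary, we
have $y_g>0$. Since $x_g\in\ker A\cap\ker C\subset Y_*$, Lemma \ref{lem:cheap} gives a
solution of \eqref{normal} from $\bo$ to
\[
(x_g,\delta)=g(0,\delta-y_g),\qquad\text{with }\delta<y_g.
\]
Thus the semigroup $\epsilon S'$ contains $[0,\infty)$ and a negative number. The claim
follows.

By translation in $t$, the points of $\pi(\{0\}\times\R)$ can be steered to one another.
Every point of $R^-\times\R$ can be steered to $\{0\}\times\R$, and every point of
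$R^+\times\R$ can be reached from it. Hence $\OC^\pm(p)=\pi(R^\pm\times\R)$ for all
$p\in\pi(R\times\R)$. The sets $R^\pm\times\R$ are $\Gamma$-invariant, so Lemma
\ref{lem:general}(2) shows that $\pi(K\times\R)$ is a control set. By Lemmas
\ref{lem:general}(1) and \ref{lem:return}, all other control sets lie in
$\pi(\partial R\times\R)$.
\end{proof}

\subsubsection{The degenerate subcase}

\begin{theorem}\label{thm:degenerate}
Let $\Sigma$ satisfy the LARC, with $Z\not\subset L$, and suppose that $\Sigma$ is
degenerate. In the coordinates $(x,y)$ the following holds.
\begin{enumerate}
\item[(1)] For each $y_0\in\R$ there is a control set $\CC_{y_0}$ such that
\[
\pi(Y_*\times\{y_0\})\subset\CC_{y_0}\subset\overline{\CC_{y_0}}=\pi(Y\times\{y_0\}).
\]
Every control set lies in some $\overline{\CC_{y_0}}$, and so has empty interior.
\item[(2)] If $E^+=\{0\}$, the sets $\CC_{y_0}$ are closed and are the only control sets.
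\item[(3)] All control sets are single points if and only if the inequality in Proposition
\ref{prop:kyp}(c) is strict whenever $x\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The set $Y_*$ is a union of trajectories $\rho\xi$ of zero cost. So
$\pi(Y_*\times\{y_0\})$ has property (i), and it has property (ii) by Lemma
\ref{lem:cheap}. It therefore lies in a control set $\CC_{y_0}$.

The function $y$ descends to $M$ and does not decrease along trajectories. Hence it is
constant on each control set. Since $Y\times\{y_0\}$ is closed and $\Gamma$-invariant, it
remains to show that $x\in Y$ whenever $\pi(x,y_0)$ is nonwandering.

Take solutions as in \eqref{return}. The cost of $\xi_k$ is the increment of $y$, so it
tends to $0$. Along a subsequence the controls converge weakly$^*$, and $\xi_k$ converges
locally uniformly to a trajectory on $(-\infty,0]$ that ends at $x$. The limit lies in
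$\ker C$, and it lies in $\overline R$ by Lemma \ref{lem:return}. By \eqref{translation},
the same argument applies to $\tau\mapsto\xi_k(\tau-T_k)-x_{g_k}$. It gives a trajectory
in $\overline R\cap\ker C$ on $[0,\infty)$ that starts at $x$. Joining the two shows that
$x\in Y$.

(2) Let $x=\xi(0)\in Y$, with $\xi$ as in the definition of $Y$. Since $R^-=E$, there is a
trajectory $\xi'$ from $x$ to $0$, defined on some interval $[0,T]$. For
$0<\varepsilon<1$, the trajectory $(1-\varepsilon)\xi+\varepsilon\xi'$ goes from $x$ to
$(1-\varepsilon)\xi(T)\in Y_*$ at cost $O(\varepsilon^2)$. By Lemma \ref{lem:cheap}, $x$
can be steered to $0$ at arbitrarily small cost. So $\pi(Y\times\{y_0\})$ has properties
(i) and (ii), and it equals $\CC_{y_0}$.

(3) Since $Y$ is convex and $\pi$ is a covering, (1) shows that all control sets are
points exactly when $Y=\{0\}$. Equality in (c) means that
\begin{equation}\label{zero}
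Ax+B\omega=i\theta x,\qquad Cx=0.
\end{equation}
If \eqref{zero} has a solution with $x\ne0$, then small multiples of the real and
imaginary parts of $\rme^{i\theta\tau}x$ are trajectories in $R\cap\ker C$. So
$Y\ne\{0\}$.

Suppose that there is no such solution, and let $\Pi$ be the projection of $E$ onto
$E/B\R^m$. The complex linear map $x\mapsto(\Pi(i\theta-A)x,\,Cx)$ is injective for every
real $\theta$, so it has a left inverse that is smooth in $\theta$. Let $\xi$ be as in the
definition of $Y$. Applying \eqref{growth} and its time reverse to $\xi/2$, we see that
$\xi$ is a tempered distribution. Its Fourier transform satisfies
$\Pi(i\theta-A)\widehat\xi=0$ and $C\widehat\xi=0$. Hence $\xi=0$, and $Y=\{0\}$.
\end{proof}

\begin{corollary}\label{cor}
Let $\Sigma$ be an LCS on $L\backslash\HB_n$ satisfying the LARC, with $Z\not\subset L$.
\begin{enumerate}
\item[(1)] There is a control set with nonempty interior if and only if $\Sigma$ is not
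degenerate. It is then unique, and its closure contains every control set.
\item[(2)] The system is controllable if and only if $\mu=0$, all eigenvalues of $A$ have
zero real part, and $\Sigma$ is not degenerate.
\item[(3)] If $\mu\le0$ and $E^+=\{0\}$, the only control sets are the sets $\CC$ or
$\CC_{y_0}$ found above.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) combines the three theorems. For (2), note that $\inner\CC=\pi(G)\ne M$ when
$\mu\ne0$, and that $R=E$ exactly when $E=E^0$. Under the hypotheses of (3) we have
$K=\overline R$, so the sets $\CC$ and $\CC_{y_0}$ are closed.
\end{proof}

\begin{example}\label{ex:lines}
Consider on $\HB_1$ the LCS
\[
\dot x_1=x_2,\qquad\dot x_2=\omega,\qquad\dot t=\tfrac12x_1\omega .
\]
The function $y=\frac12x_1x_2-t$ satisfies $\dot y=\frac12x_2^2$, and $Y=\{x_2=0\}$. The
control sets are therefore the lines $\{x_2=0,\ y=y_0\}$. In the arXiv versions of
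\cite[Example 4.1]{DR} and \cite[Theorem 4.1(2)]{DDR} they are stated to be single points.
The monotone functions used there exclude exact returns, but not approximate ones.

This can be checked with piecewise constant controls. Apply $\omega=\delta$, $0$,
$-\delta$ for times $1$, $T$, $1$. The solution goes from the origin to
$(x_1,x_2,y)=\bigl(\delta(T+1),\,0,\,\frac12\delta^2(T+\frac23)\bigr)$. With
$\delta=r/(T+1)$ and $T\to\infty$, this point tends to $(r,0,0)$, for any $r\in\R$.

The system descends to the quotient by the discrete group generated by $(\mathbf e_1,r)$.
For $r=0$ the quotient is degenerate and its control sets are circles. For every $r\ne0$
it is controllable.
\end{example}

\subsection{The one-input systems $\Sigma_{1,0}$ on the plane}

We return to \eqref{planar}, with arbitrary real parameters and $\mu=\lambda+\beta$. The
LARC forces $b\ne0$. Put $u=b\omega$, so that $u$ ranges over an interval $[u_-,u_+]$ with
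$u_-<0<u_+$. The change of variable $y=t-\frac cbs-\frac a{2b}s^2$ gives
\begin{equation}\label{planar2}
\dot s=\beta s+u,\qquad\dot y=\mu y+P(s),\qquad
P(s)=\frac{b\alpha+a(\lambda-\beta)}{2b}\,s^2+\frac{b\gamma+c\lambda}{b}\,s .
\end{equation}
The LARC is equivalent to $b\ne0$ and $P\not\equiv0$, as in \cite{DDK}. By Remark
\ref{rem:all}, we may apply the preceding results directly in the coordinates $(s,y)$.

Write $v_\pm(s)=\beta s+u_\pm$. Then
\[
R=\{s:v_-(s)<0<v_+(s)\}=:(r_-,r_+),
\]
which is all of $\R$ if $\beta=0$. We have $K=R$ for $\beta>0$ and $K=\overline R$ for
$\beta\le0$. The \emph{equilibria}, that is, the points fixed by some constant control,
are given by $s\in\overline R$ and $\mu y+P(s)=0$.

If $\mu\ne0$, put $\psi=-P/\mu$, so that $\dot y=\mu(y-\psi(s))$. Changing the sign of $y$
if necessary, we assume that $\psi$ is convex. Let $r_0\in[r_-,r_+]$, possibly infinite,
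be the point such that $\psi$ decreases on $(r_-,r_0)$ and increases on $(r_0,r_+)$. For
$s\in R$ and $r\in[r_-,r_+]$ define
\begin{equation}\label{H}
H(s,r)=\psi(s)+\int_s^rk(s,z)\,\psi'(z)\,dz,\qquad
k(s,z)=\begin{cases}
\Bigl(\dfrac{\beta s+u}{\beta z+u}\Bigr)^{\mu/\beta},&\beta\ne0,\\[8pt]
\rme^{\mu(s-z)/u},&\beta=0,
\end{cases}
\end{equation}
where $u=u_+$ if $\mu(r-s)>0$ and $u=u_-$ otherwise. The integral converges, because
$0<k\le1$ and $k$ decays exponentially when $\beta=0$. It is elementary, because $\psi'$
is affine.

\begin{theorem}\label{thm:plane}
Let $\Sigma_{1,0}$ satisfy the LARC. Its control sets are the following.
\begin{enumerate}
\item[(1)] If $\mu=0$ and $b\gamma+c\lambda=0$, they are the single points $(0,y_0)$,
$y_0\in\R$.
\item[(2)] If $\mu=0$ and $b\gamma+c\lambda\ne0$, they are $\CC=K\times\R$ and the single
equilibria outside $\CC$.
\item[(3)] If $\mu\ne0$, they are the set $\CC$ of Theorem \ref{thm:graphs} and the single
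equilibria outside $\CC$. The boundary functions are given, for $s\in R$, by
\[
h^-(s)=H(s,r_0),\qquad h^+(s)=\max\{H(s,r_-),\,H(s,r_+)\},
\]
and by continuity on $K$. The equilibria outside $\CC$ have $s\in\{r_-,r_0,r_+\}$, so there
are at most four control sets.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. The case $\mu=0$.} If $P'(0)=0$, then up to the sign of $y$ the system has
the form \eqref{normal} with $\ker C=\{0\}$. Theorem \ref{thm:degenerate} gives (1). If
$P'(0)\ne0$, the first condition in Proposition \ref{prop:kyp}(c) fails, and Theorem
\ref{thm:cylinder} applies.

\emph{Step 2. The formulas for $h^\pm$.} Time reversal replaces $(\beta,\mu,u_\pm)$ by
$(-\beta,-\mu,-u_\mp)$. It leaves $\psi$, $R$, $H$ and $h^\pm$ unchanged, so we may assume
$\mu>0$. Fix $s\in R$. The trajectories in $\TC(s)$ stay in $R$, and
\[
J(\xi)=\mu\int_0^\infty\rme^{-\mu\tau}\psi(\xi(\tau))\,d\tau .
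\]
Let $\xi_r$ start at $s$, move toward $r$ at maximal speed, and rest there if it arrives.
If it passes through $z$ at time $\tau$, then $\rme^{-\mu\tau}=k(s,z)$. Integration by
parts gives $J(\xi_r)=H(s,r)$. For $r\in R$, we can follow $\xi_r$ for a long time and then
steer to $0$ along a fixed path. Hence
\begin{equation}\label{sandwich}
h^-(s)\le H(s,r)\le h^+(s).
\end{equation}
By continuity this holds also for $r=r_\pm$.

No trajectory from $s$ moves toward $r_0$ faster than $\xi_{r_0}$. So
$\psi(\xi(\tau))\ge\psi(\xi_{r_0}(\tau))$ for all $\tau\geq 0$ and every trajectory $\xi$
in $\TC(s)$. With \eqref{sandwich}, this gives $h^-(s)=H(s,r_0)$.

For $h^+$, put $H_\pm=H(\cdot,r_\pm)$ and $h=\max\{H_-,H_+\}$. By \eqref{H}, $H_+>\psi$ at
the points $s\ge r_0$ of $R$, and $H_->\psi$ at the points $s\le r_0$. So $h>\psi$ on $R$.
Differentiating \eqref{H} gives
\[
v_\pm H_\pm'=\mu(H_\pm-\psi).
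\]
Let $\xi$ be a trajectory in $\TC(s)$. For almost every $\tau$, the derivative of
$h\circ\xi$ equals $H_i'(\xi)\dot\xi$ for a sign $i$ with $H_i(\xi)=h(\xi)$. Since
$v_-\le\dot\xi\le v_+$ and $v_-<0<v_+$, we have $\dot\xi/v_i\le1$. Therefore
\[
\frac d{d\tau}h(\xi)=\mu\bigl(h(\xi)-\psi(\xi)\bigr)\frac{\dot\xi}{v_i(\xi)}
\le\mu\bigl(h(\xi)-\psi(\xi)\bigr).
\]
Multiplying by $\rme^{-\mu\tau}$ and integrating over $[0,\infty)$ gives $J(\xi)\le h(s)$.
With \eqref{sandwich}, this gives $h^+=h$.

The formulas show that $h^-<\psi<h^+$ on $R\setminus\{r_0\}$. So the equilibria over this
set belong to $\CC$.

\emph{Step 3. The remaining control sets in (2) and (3).} Every equilibrium lies in a
control set, and a one-point control set is an equilibrium. So it suffices to show that a
control set $\CC'\ne\CC$ is a single point. We know that
$\CC'\subset\overline\CC\setminus\CC$, and we distinguish two possibilities.

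\emph{First, suppose that $\CC'\not\subset K\times\R$.} Then $\beta>0$ and $\CC'$ meets
one of the lines $s=r_\pm$, say $s=r_+$. Along a trajectory starting on this line,
$\delta=s-r_+$ satisfies $\dot\delta\ge\beta\delta$. Hence $\delta$ is nonnegative and
nondecreasing, and $\int_0^T\delta\,d\tau\le\delta(T)/\beta$. It follows that $\CC'$ lies
in the line, and that a trajectory from the line that ends near it has stayed near it.

If $\mu=0=P(r_+)$, the change in $y$ along such a trajectory is $O(\delta(T))$, so $\CC'$
is a point. Otherwise, between any two distinct points of the line there is a level $y_1$
with $\mu y_1+P(r_+)\ne0$. Near the line, this level can be crossed in one direction only.
So the two points cannot both belong to $\CC'$.

\emph{Second, suppose that $\CC'\subset K\times\R$.} For $\mu\le0$ we have
$\overline\CC\cap(K\times\R)=\CC$. Hence $\mu>0$, and $\CC'$ lies in the graphs of $h^\pm$
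over $K$. Say that $(s_1,y_1)\in\CC'$ is on the graph of $h^+$; the other case is
symmetric. By Step 2 and continuity, $h^-\le\psi\le h^+$ on $K$.

A trajectory from $(s_1,y_1)$ that ends in the open set $R^-\times\R$ stays over $K$. It
avoids $U$, which is negatively invariant by Lemma \ref{lem:h}. Since $h^-<h^+$, it
satisfies $y\ge h^+(s)\ge\psi(s)$ throughout, and so $\dot y\ge0$. Consequently all of
$\CC'$ is on the graph of $h^+$ and satisfies $y\geq y_1$. Exchanging the roles of the
points shows that $y=y_1$ on $\CC'$.

Suppose that $\CC'$ contains a second point $(s_2,y_1)$. As $\psi$ is a nonconstant
polynomial, there are $\varepsilon>0$ and a compact interval $I$ of positive length,
strictly between $s_1$ and $s_2$, on which $|\psi-y_1|\ge2\varepsilon$. Crossing $I$ takes
at least some time $T_0>0$. A trajectory from $(s_1,y_1)$ that ends close enough to
$(s_2,y_1)$ crosses $I$ and has $|y-y_1|\le\varepsilon$ throughout. Along it, $y$
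increases by at least $\mu\varepsilon T_0$. So the endpoint cannot be arbitrarily close to
$(s_2,y_1)$, a contradiction.
\end{proof}

\begin{example}
The system $\dot s=s+u$, $\dot y=y-s^2$, with $|u|\le1$, is non-singular. Here $R=(-1,1)$,
$\psi(s)=s^2$, and \eqref{H} gives
\begin{align*}
h^-(s)&=2|s|-s^2+2(1-|s|)\ln(1-|s|),\\
h^+(s)&=2-s^2+2\max_\pm\,(1\pm s)\ln\frac{1\pm s}2 .
\end{align*}
There are exactly four control sets: the open region between these graphs, and the points
$(0,0)$, $(1,1)$ and $(-1,1)$. So the bound in Theorem \ref{thm:plane}(3) is attained.
\end{example}

\begin{remark}
The systems studied in \cite{DDK} are those with $\mu=0$ or $\beta=0$. For $\beta=0$, the
formulas for $h^\pm$ give the lines and exponential arcs found there. When there is a
positive eigenvalue, the uniqueness statements of \cite{DDK} should be read as concerning
control sets with nonempty interior. For instance, if $\beta=0$, $\mu>0$ and $\deg P=2$,
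the boundary point $(r_0,\psi(r_0))$ is a second control set.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} V. Ayala and J. Tirao, Linear control systems on Lie groups and
controllability, Proc. Sympos. Pure Math. 64 (1999), 47--64.

\bibitem{CK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser,
Boston, 2000.

\bibitem{DS1} A. Da Silva, Existence and uniqueness of control sets with a nonempty
interior for linear control systems on solvable groups, arXiv:2501.07757.

\bibitem{DS2} A. Da Silva, Open reachable sets and control sets for linear control systems
on Lie groups, arXiv:2612.26591.

\bibitem{DDK} A. Da Silva, O. Duman and E. Kizil, One-input linear control systems on the
homogeneous spaces of the Heisenberg group -- The singular case, arXiv:2401.16925.

\bibitem{DDR} A. Da Silva, O. Duman and A. F. P. Rojas, A complete classification of
control sets for singular linear control systems on the Heisenberg group,
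arXiv:2510.08751.

\bibitem{DKD} A. Da Silva, E. Kizil and O. Duman, Linear control systems on homogeneous
spaces of the Heisenberg group, J. Dyn. Control Syst. 29 (2023), 2065--2086.

\bibitem{DR} A. Da Silva and A. F. P. Rojas, Weak condition for the existence of control
sets with a nonempty interior for linear control systems on nilpotent groups,
arXiv:2311.07364.

\bibitem{DJ} M. Dath and P. Jouan, Controllability of linear systems on generalized
Heisenberg groups, arXiv:1510.04224.

\bibitem{Jouan} P. Jouan, Equivalence of control systems with linear systems on Lie groups
and homogeneous spaces, ESAIM Control Optim. Calc. Var. 16 (2010), 956--973.

\bibitem{Markus} L. Markus, Controllability of multi-trajectories on Lie groups, in
\emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898,
Springer, 250--265.

\bibitem{PZ} E. Priola and J. Zabczyk, Null controllability with vanishing energy, SIAM J.
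Control Optim. 42 (2003), 1013--1032.

\bibitem{RC} A. Rapaport and P. Cartigny, Turnpike theorems by a value function approach,
ESAIM Control Optim. Calc. Var. 10 (2004), 123--141.

\bibitem{Sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, New
York, 1998.

\bibitem{SS} M. Spence and D. Starrett, Most rapid approach paths in accumulation
problems, Internat. Econom. Rev. 16 (1975), 388--403.

\bibitem{Willems} J. C. Willems, Least squares stationary optimal control and the
algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971), 621--634.

\end{thebibliography}

\end{document}
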